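# How Much Do Group Annotations Improve Worst-Group Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing groups by throwing away data requires knowing the group of each example, and this is seldom recorded. We characterize the best achievable worst-group error when groups are rare and their annotations are missing, partial or noisy. The results cover every fixed arrangement of unit-covariance Gaussian groups, with arbitrary group sizes and growing dimension. They rest on one quantity, the *visible size* of a group from a subspace. Up to polylogarithmic factors, a learner can use exactly the span of those group means whose visible size exceeds the dimension. An unrestricted learner sees from the whole space. An efficient learner sees only from the directions it has already found, as we show with a polynomial-time algorithm and a matching statistical query lower bound. Hence annotations can be statistically unnecessary and yet, for query learners, make the difference between vanishing error and chance. No fixed number of retraining rounds suffices for all arrangements.

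## 1 Introduction

Most datasets contain groups that nobody has annotated. A diagnosis is recorded but the subtype of the disease is not. A photograph is labeled with the bird it shows but not with its background. When such a group is rare, a classifier can fail on all of it and still have small average error.

If the groups are known, one can subsample until they have equal size (Idrissi et al., 2022). Chaudhuri et al. (2022) explained why this helps: the tail of a large group covers the small group, so the maximum-margin classifier ignores the latter. They closed by asking what can be achieved when the attribute defining the groups is unavailable.

The usual approach is to train a first model, guess the groups from its errors or features, and train again (Sohoni et al., 2020; Liu et al., 2021). For a fixed Gaussian mixture, Sohoni et al. obtain the same rate in the sample size as with annotations. This does not say how rare a group may be, or whether a better method could succeed where retraining fails.

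We answer both questions for Gaussian groups. The number of examples in a group must be discounted by how much of the group lies under the tails of the others. This discount depends on the directions from which one looks. Since an efficient learner cannot try every direction, it faces a different threshold from an unrestricted one.

The table shows an instance of the four-group model of Chaudhuri et al., with $n$ examples in dimension $n^\delta$ and minorities of size $\sqrt n$. The optimal worst-group error is $n^{-1/8+o(1)}$. Lower bounds in the last column are for statistical query learners.

| Dimension exponent | With annotations | None, unlimited time | None, efficient |
|---|---|---|---|
| $0<\delta<7/16$ | optimal | optimal | optimal |
| $7/16<\delta<1/2$ | optimal | optimal | chance |
| $1/2<\delta<1$ | chance | chance | chance |

**Contributions.** We treat full, partial, noisy and absent annotations in one model (Section 2) and introduce the visible size (Section 3). We then prove the following.

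- The best achievable worst-group error is, to a factor $1+o(1)$, that of the best classifier on an explicit subspace (Theorem 1).
- For efficient learners, this subspace is replaced by the least fixed point of a discovery process. The upper and lower bounds match to within one round of adaptivity (Theorem 2), and arbitrarily many rounds can be necessary (Corollary 1).
- For spurious correlations, both thresholds have closed forms (Section 6). For very rare minorities in the plane, every learner without annotations fails under the same condition that Chaudhuri et al. found for empirical risk minimization (ERM).

## 2 Our learning setup

A *model* $P$ consists of $K\ge2$ groups. Group $g$ has a weight $w_g$, a label $y_g\in\{-1,+1\}$, a mean $\theta_g\in\mathbb R^d$, and an annotation distribution $Q_g$ on $\{0,1,\dots,K\}$. To generate an example, draw $g$ according to the weights, set $y=y_g$, and independently draw
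$$x\sim N(\theta_g,I_d),\qquad a\sim Q_g .$$
The learner receives $n$ independent copies of $(x,y,a)$. Full annotation is the case $a=g$, and no annotation is the case $a=0$. Other choices of $Q_g$ give partial, coarse or noisy annotations. We write $P_g$ for the law of an example from group $g$, and $P\phi$ for the expectation of $\phi$ under $P=\sum_g w_gP_g$.

A classifier $f:\mathbb R^d\to[0,1]$ gives the probability of predicting $+1$. Let $\mathrm{err}_g(f)$ be its error on group $g$, and let $\mathrm{wge}(f)=\max_g\mathrm{err}_g(f)$. For a subspace $V$ with orthogonal projection $\Pi_V$, define
$$\mathrm{OPT}(V)=\inf\{\mathrm{wge}(f): f(x)\text{ depends only on }\Pi_Vx\}.$$

**Asymptotic regime.** We let $n\to\infty$ and write $L=\log n$. The number $K$ and the labels are fixed, and both labels occur. The true means are $\theta_g=\rho c_g$, where the Gram matrix of $c_1,\dots,c_K$ is fixed, $\rho\ge1$, and $\|\theta_g\|\le L$. The scale $\rho$, the orientation of the means, the dimension $d\le n$, the weights and the annotation distributions may vary arbitrarily with $n$. This includes the scaling $\rho\asymp\sqrt{\log n}$ of Chaudhuri et al.

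**Examples versus queries.** To study computation, we also consider learners that access the data through averages. A *query* is a function $\phi(x,y,a)\in[0,1]$, which one may read as the probability of keeping an example. With $q=P\phi$, a *valid oracle* returns a number $\hat q$ and a symmetric matrix $\hat\Sigma$ such that
$$|\hat q-q|\le\max\Big\{\frac1n,\sqrt{\frac{q(1-q)}n}\Big\},\qquad \big\|\hat\Sigma-P[\phi\,xx^\top]\big\|\le\max\Big\{\frac dn,\sqrt{\frac{dq}n}\Big\}. \tag{1}$$
Matrix norms are operator norms. The first answer is that of the standard statistical query oracle $\mathrm{VSTAT}(n)$ (Kearns, 1998; Feldman et al., 2017). The second lets the learner also run spectral methods on the kept data, so our lower bound implies one for the standard oracle. Queries are asked in *rounds*, and may depend on the answers from earlier rounds.

**Why is counting examples not enough?** With annotations, about $d$ examples locate the mean of a group. Without them, a group of size $m$ moves the covariance matrix by roughly $m/n$, against sampling noise of order $\sqrt{d/n}$. This suggests the very different requirement $m\gg\sqrt{nd}$. The truth lies between the two and depends on where the other groups are.

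## 3 Basics of visibility

**Definition 1 (Visible size).** Let $\pi_g^V=\Pr(g\mid\Pi_Vx,y,a)$. The visible size of group $g$ from the subspace $V$ is
$$M_g(V)=n\,\mathbb E\big[(\pi_g^V)^2\big].$$

Suppose someone who knows the model sees $(\Pi_Vx,y,a)$ and guesses the group by sampling from the posterior. Then $M_g(V)$ is the expected number of members of $g$ that they name correctly.

By Jensen's inequality, $M_g(V)$ is nondecreasing in $V$, and $nw_g^2\le M_g(V)\le nw_g$. By Cauchy–Schwarz, every query depending only on $(\Pi_Vx,y,a)$ satisfies
$$w_gP_g\phi=\mathbb E[\pi_g^V\phi]\le\sqrt{M_g(V)\,P\phi/n}. \tag{2}$$

**Definition 2 (Statistical and computational subspaces).** For a threshold $t>0$, let $\mathrm{Vis}_t(V)=\operatorname{span}\{\theta_g:M_g(V)\ge t\}$. Set
$$V_t^{\rm stat}=\mathrm{Vis}_t(\mathbb R^d),\qquad V_t^0=\{0\},\qquad V_t^{j+1}=\mathrm{Vis}_t(V_t^j),\qquad V_t^{\rm comp}=V_t^K .$$

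The map $\mathrm{Vis}_t$ is monotone and its values have dimension at most $K$. The sequence $V_t^j$ therefore increases, and is constant from $j=K$ on. Its limit $V_t^{\rm comp}$ is the least fixed point of $\mathrm{Vis}_t$ and is contained in $V_t^{\rm stat}$.

Throughout, $\Lambda=L^{C_0}$, where $C_0$ is a sufficiently large constant depending only on $K$. For an orthogonal matrix $O$, let $P^O$ be the model with means $O\theta_g$.

**Definition 3.** A learner with output $\hat f$ *attains* $V$ if, with probability $1-o(1)$,
$$\mathrm{err}_g(\hat f)\le(1+o(1))\,\mathrm{OPT}(V)\quad\text{for every }g\text{ with }M_g(V)\ge\Lambda .$$
It *is limited to* $V$ if, when it is trained and tested on $P^O$ for a uniformly random $O$, with probability $1-o(1)$,
$$\mathrm{wge}(\hat f)\ge(1-o(1))\,\mathrm{OPT}(V).$$

The condition $M_g(V)\ge\Lambda$ asks only that the group leave a polylogarithmic trace, which can be far less than $d$. Some such condition is needed, since a group of tiny weight need not appear in the sample at all.

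## 4 Analysis of unrestricted learners

We begin with learners that see the examples and have unlimited time.

**Theorem 1.**

**(a)** There is a learner, knowing only $K$, that attains $V^{\rm stat}_{d\Lambda}$.

**(b)** If $d\ge\Lambda$, every learner is limited to $V^{\rm stat}_{d/\Lambda}$, even if it knows everything about the model except the rotation $O$.

Three comments help in reading this result. First, the two subspaces coincide unless some visible size is within a polylogarithmic factor of $d$. When they coincide and every group leaves a trace, the best achievable worst-group error is $(1\pm o(1))\mathrm{OPT}(V^{\rm stat}_d)$. The comparison is multiplicative, so it remains informative when the error is polynomially small.

Second, full annotation gives $M_g=nw_g$ and recovers the threshold of $d$ examples per group. Missing annotations therefore reduce the effective size of a group from $nw_g$ to $M_g(\mathbb R^d)$.

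Third, suppose each example has its group revealed with probability $\alpha$. If $M_g^{\rm none}$ is the visible size without annotations, then
$$M_g(V)=\alpha\,nw_g+(1-\alpha)M_g^{\rm none}(V). \tag{3}$$
So random annotations lift a group over the threshold only once about $d$ of its members are annotated.

## 5 Analysis of efficient learners

### 5.1 An algorithm and a matching lower bound

The learner in Theorem 1 searches over exponentially many models. Our efficient learner instead grows a subspace $W$, starting from $\{0\}$. One *growth round* has three steps.

1. Divide the examples into small cells $B$ according to $(\Pi_Wx,y,a)$.
2. For each cell, throw away all other examples and estimate $P(B)$ and $P[\mathbf 1_Bxx^\top]$ by $\hat q_B$ and $\hat\Sigma_B$.
3. Compress $\sum_B(\hat q_B+d/n)^{-1/2}\,\hat\Sigma_B$ to $W^\perp$, and add its top $K$ eigenvectors to $W$.

The weights equalize the sampling noise of the cells. A thinly populated cell in the tail of the majority can then reveal a group that the bulk would hide. A *last round* fits a mixture on $W$, discards the fitted groups of small visible size, and minimizes the worst error over the rest.

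**Theorem 2.**

**(a)** For each $j\le K$, there is a query learner, knowing only $K$, that attains $V^j_{d\Lambda}$ with polylogarithmically many queries in $j+1$ rounds. The same guarantee holds from $n$ examples, in time $n^{O_K(1)}$. In particular, $V^{\rm comp}_{d\Lambda}$ is attained in polynomial time.

**(b)** Let $\Lambda\le\Gamma\le d$. There is a valid oracle against which every learner making at most $\exp(\Gamma^{1/3})$ queries in $j$ rounds is limited to $V^j_{d/\Gamma}$. With any number of rounds, such a learner is limited to $V^{\rm comp}_{d/\Gamma}$. This holds even if it knows everything except $O$.

Taking $\Gamma=\Lambda$ already excludes polynomially many queries. If the missing groups fall short of the threshold by a power of $n$, then $\exp(n^{\Omega(1)})$ queries are needed.

The theorem supports the principle behind retraining methods, which is to look for new groups among the examples that are unusual along known directions. Up to polylogarithmic factors in the threshold, no efficient query learner improves on this principle.

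### 5.2 The number of rounds

Each discovered group adds a direction from which the next one may become visible. These chains can have any length.

**Corollary 1.** For every $k\ge2$ there is a model with $k+1$ groups and no annotations such that:

- a learner making polylogarithmically many queries in $k+1$ rounds has worst-group error $o(1)$;
- for a random orientation and a suitable valid oracle, every learner making at most $\exp(n^{1/30})$ queries in $k-1$ rounds has worst-group error at least $1/2-o(1)$, with probability $1-o(1)$.

## 6 Implications for spurious correlations

Consider the four-group model of Chaudhuri et al. Class $y$ has a majority group with mean $y(\mu+\psi)$ and a minority group with mean $y(\mu-\psi)$, where $\mu\perp\psi$. The classes have equal weight, and each minority has expected size $n^\tau$, with $0<\tau<1$. Let
$$\|\mu\|^2=2r_\mu\log n,\qquad\|\psi\|^2=2r_\psi\log n,\qquad 0<r_\psi\le r_\mu ,$$
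with $\tau,r_\mu,r_\psi$ constant. The invariant classifier $\operatorname{sign}\langle\mu,x\rangle$ and the spurious classifier $\operatorname{sign}\langle\mu+\psi,x\rangle$ have worst-group errors
$$e_{\rm inv}=\Phi(-\|\mu\|),\qquad e_{\rm spu}=\Phi\bigg(-\frac{\|\mu\|^2-\|\psi\|^2}{\sqrt{\|\mu\|^2+\|\psi\|^2}}\bigg),$$
where $\Phi$ is the standard normal distribution function. With $\beta=1-\tau$, define
$$\nu(r)=\begin{cases}1-2\beta+2r,&0\le r\le\beta/3,\\ 1-(\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\ 1-\beta,&r\ge\beta.\end{cases}$$
An unannotated minority seen at distance $\sqrt{2r\log n}$ from its majority has visible size $n^{\nu(r)+o(1)}$ (Appendix D).

### 6.1 Low dimensional case

**Corollary 2.** Let $d=2$, with no annotations.

1. If $\nu(4r_\psi)>0$, a polynomial-time learner has worst-group error $(1+o(1))e_{\rm inv}$ with probability $1-o(1)$.
2. If $\nu(4r_\psi)<0$, every learner has expected worst-group error at least $(1-o(1))e_{\rm spu}$, either on the model or on its reflection in the line spanned by $\mu+\psi$.

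In our notation, the Gaussian example of Chaudhuri et al. (2022, Section 5.1) has ERM converge to the spurious classifier when $4r_\psi<(1-\sqrt\tau)^2$. For $\tau\le1/4$, this is exactly the condition $\nu(4r_\psi)<0$. No method without annotations can then repair ERM. For $\tau>1/4$, the impossibility region is the smaller set $4r_\psi<1/2-\tau$, and ERM can be beaten between the two boundaries. The curve $\nu=0$ is the sparse-mixture detection boundary of Ingster (1997) and Donoho and Jin (2004).

### 6.2 High dimensional case

**Corollary 3.** Let $d=\lceil n^\delta\rceil$ with $0<\delta<1$, and orient the model at random. Reveal the group of each example with probability $n^{-\gamma}$, where $0\le\gamma\le\infty$. Put
$$\delta_{\rm comp}=\max\Big\{\tau-\gamma,\ \nu\Big(\frac{4r_\psi^2}{r_\mu+r_\psi}\Big)\Big\},\qquad\delta_{\rm stat}=\max\{\tau-\gamma,\ \nu(4r_\psi)\}.$$
Each of the following holds with probability $1-o(1)$.

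1. If $\delta<\delta_{\rm comp}$, a polynomial-time learner has worst-group error $(1+o(1))e_{\rm inv}$.
2. If $\delta_{\rm comp}<\delta<\delta_{\rm stat}$, an unrestricted learner has worst-group error $(1+o(1))e_{\rm inv}$. For some $c>0$ and some valid oracle, every learner making at most $\exp(n^c)$ queries has worst-group error at least $(1-o(1))e_{\rm spu}$.
3. If $\delta>\delta_{\rm stat}$, every learner has worst-group error at least $(1-o(1))e_{\rm spu}$.

The difference of the class means already achieves $(1+o(1))e_{\rm spu}$, so both transitions are all-or-nothing. The table in the introduction takes $\tau=1/2$ and $r_\mu=r_\psi=1/8$. There $\nu(1/4)=7/16$, $\nu(1/2)=1/2$ and $e_{\rm spu}=1/2$.

## 7 Discussion

Chaudhuri et al. (2022) and Chatterji et al. (2022) analyze subsampling when the groups are known. Without annotations, Lin et al. (2022) show that invariant features are in general not identifiable, and Garg et al. (2026) show that a classifier relying on the spurious attribute concentrates minorities among its errors. The closest guarantee to ours is that of Sohoni et al. (2020). It allows general covariances, but concerns a fixed mixture and gives no threshold in group size or dimension.

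Among works on Gaussian mixtures, Doss et al. (2020) give minimax estimation rates for bounded means. They reduce dimension by principal components, following Vempala and Wang (2004), which corresponds to our first round. Statistical–computational gaps are known for many balanced clusters (Lesieur et al., 2016; Even et al., 2024; Carpentier and Verzelen, 2026) and for imbalanced two-component mixtures with a sparse mean (Brennan and Bresler, 2020). We know of no earlier result that locates either of our thresholds for every arrangement of rare groups.

Several of our tools are borrowed. Taking moments within slices goes back to Li (1991). Growing a subspace by conditioning on its current coordinates was developed for multi-index models by Chen and Meka (2020) and Diakonikolas et al. (2025). The latter pair it with a query lower bound, and the staircases of Abbe et al. (2022) are a related hierarchy. Lemma 6 localizes the annihilating polynomials of the method of moments (see Wu and Yang, 2020). The lower bounds use hidden directions as in Diakonikolas et al. (2017) and mutual information as in Xu and Raginsky (2017). What we add is the visible size, and the proof that it governs all four bounds.

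The results have limits. The noise is Gaussian with identity covariance, $K$ is fixed, and we have not optimized $C_0$. Theorem 2(b) concerns query learners and does not exclude every polynomial-time algorithm. Extending the characterization to unknown covariances and to other tails remains open.

---

# Appendices

Appendix A collects basic facts. Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the corollaries.

## A Preliminaries

We take $n$ large and set $\zeta=e^{-2L^2}$, which is smaller than every power of $n$. The notation $A\lesssim B$ means $A\le L^CB$, where $C$ depends only on $K$ and not on $C_0$. The constant $C_0$ is chosen last. Constants in $O(\cdot)$ may depend on $K$ and the Gram matrix. All models, including fitted ones, have $K$ groups and means of norm at most $L$. We write $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$.

By the Neyman–Pearson lemma, two groups with opposite labels and means at distance $2t$ satisfy, for every classifier,
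$$\mathrm{err}_g(f)+\mathrm{err}_h(f)\ge2\Phi(-t). \tag{4}$$
Hence $\mathrm{OPT}(V)\ge\Phi(-L)$, and additive errors $O(\zeta)$ are $o(\mathrm{OPT}(V))$.

For a unit vector $v$, splitting according to whether $|\langle v,x\rangle|\le4L$ bounds $P_g[\phi\langle v,x\rangle^2]$. This gives
$$\|P_g[\phi\,xx^\top]\|\le16L^2P_g\phi+\zeta. \tag{5}$$

**Lemma 1.** Let $\phi:\mathbb R^d\to[0,1]$ and $\xi\sim N(0,I_d)$. Then $G(\theta)=\log(\mathbb E\phi(\theta+\xi)+\zeta)$ is $3L$-Lipschitz.

*Proof.* The derivative of $\mathbb E\phi(\theta+\xi)$ along a unit vector $e$ is $\mathbb E[\phi(\theta+\xi)\langle e,\xi\rangle]$. Splitting at $|\langle e,\xi\rangle|=3L$ bounds its absolute value by $3L\,\mathbb E\phi(\theta+\xi)+\zeta$. ∎

**Cells.** Let $W$ have dimension $k\le K^2$, and let $z\in\mathbb R^k$ be the coordinates of $\Pi_Wx$ in an orthonormal basis. Cut the box $[-4L,4L]^k$ into $\lceil L^3\rceil^k$ equal cubes. A *cell* is the event that $z$ lies in a given cube and $(y,a)$ takes a given value. The number of cells is $\lesssim1$. The density of $z$ in any group varies by a factor $1+O(1/L)$ on each cube, and has mass at most $\zeta$ outside the box.

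**Lemma 2.** In any model, if $M_g(W)\ge1$, then some cell $B$ with $P(B)>0$ satisfies
$$w_gP_g(B)\gtrsim\sqrt{M_g(W)P(B)/n},\qquad P(B)\gtrsim M_g(W)/n .$$

*Proof.* On each cell, $\pi_g^W\le2w_gP_g(B)/P(B)$. Therefore
$$M_g(W)/n\le\zeta+4\sum_B(w_gP_g(B))^2/P(B).$$
The largest term gives the first claim. The second follows because $P(B)\ge w_gP_g(B)$. ∎

**Lemma 3.** Let $V$ be spanned by some of the true means, each within distance $L^{-3}$ of $W$. Then $\mathrm{OPT}(W)\le(1+o(1))\mathrm{OPT}(V)$. Also, $M_g(W)\ge M_g(V)/2$ whenever $M_g(V)\ge1$.

*Proof.* The Gram matrix is fixed and $\rho\ge1$. So each unit vector of $V$ is a combination of these means with coefficients $O(1)$, and lies within $O(L^{-3})$ of $W$. The polar decomposition of $\Pi_W|_V$ then gives an isometry $J:V\to W$ with $\|Jv-v\|=O(L^{-3})\|v\|$.

In each group, $J^\top x$ and $\Pi_Vx$ are unit Gaussians on $V$ whose means differ by $O(L^{-2})$. On the box in $V$, their densities agree up to a factor $1+O(1/L)$. Replacing $\Pi_Vx$ by $J^\top x$ thus changes every classifier's errors, and every $\mathbb E\pi_g^2$, by a factor $1+o(1)$ and an additive $O(\zeta)$. Since $J^\top x$ is a function of $\Pi_Wx$, both claims follow. ∎

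## B Proofs of the upper bounds

### B.1 Answering queries from examples

The algorithm needs only answers with $\hat q\ge0$ and
$$|\hat q-P\phi|\le L^4\sqrt{\tfrac1n\big(P\phi+\tfrac1n\big)},\qquad\|\hat\Sigma-P[\phi\,xx^\top]\|\le L^4\sqrt{\tfrac dn\big(P\phi+\tfrac dn\big)}. \tag{6}$$
Valid answers satisfy (6) after clipping $\hat q$ at zero. The first inequality implies that $\hat q+1/n$ and $P\phi+1/n$ agree up to a factor $\lesssim1$.

**Lemma 4.** For a fixed query, empirical averages over $N\ge\lfloor n/(K+1)\rfloor$ examples satisfy (6) with probability $1-O(1/n)$.

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). For i.i.d. $d\times d$ matrices with $0\preceq X\preceq RI$ and $t=\log(2dn)$, the average is within $O(\sqrt{R\|\mathbb EX\|t/N}+Rt/N)$ of $\mathbb EX$ with probability $1-1/n$.

The scalar case gives the first bound. For the second, take $R=16L^2d$ and $X=\phi\,xx^\top\mathbf 1\{\|x\|^2\le R\}$, and bound $\|\mathbb EX\|$ by (5). The deviation is $O(L^{5/2}\sqrt{dP\phi/n}+L^3d/n)$. The truncation affects each example with probability at most $\zeta$, and changes the mean by $o(1/n)$. ∎

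### B.2 A growth round

**Lemma 5.** Let a growth round with answers satisfying (6) turn $W$ into $W'$. Then every $\theta_g$ with $M_g(W)\ge d\Lambda/2$ lies within $L^{-3}$ of $W'$.

*Proof.* If $\dim W^\perp\le K$, then $W'=\mathbb R^d$ and we are done. Otherwise, write $\Pi=\Pi_{W^\perp}$ and $\omega_B=(\hat q_B+d/n)^{-1/2}$. Within each group, $\Pi x$ is independent of the cell. Hence
$$A:=\sum_B\omega_B\,\Pi P[\mathbf 1_Bxx^\top]\Pi=\lambda\Pi+\sum_h\sigma_h\,\Pi\theta_h\theta_h^\top\Pi,$$
where $\lambda=\sum_B\omega_BP(B)$ and $\sigma_h=\sum_B\omega_Bw_hP_h(B)\ge0$.

Let $\hat A$ be the matrix used by the algorithm. By (6), $\varepsilon:=\|\hat A-A\|\lesssim\sqrt{d/n}$. On $W^\perp$, the $(K+1)$-st largest eigenvalue of $A$ is $\lambda$, so that of $\hat A$ is at most $\lambda+\varepsilon$. Every unit vector $v\perp W'$ therefore satisfies
$$\lambda+\sigma_g\langle v,\theta_g\rangle^2-\varepsilon\le v^\top\hat Av\le\lambda+\varepsilon .$$
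This gives $\operatorname{dist}(\theta_g,W')^2\le2\varepsilon/\sigma_g$.

The cell of Lemma 2 has $P(B)\gtrsim d/n$, so $\sigma_g\ge\omega_Bw_gP_g(B)\gtrsim\sqrt{M_g(W)/n}$. Thus $\operatorname{dist}(\theta_g,W')^2\lesssim\Lambda^{-1/2}$, which proves the claim for large $C_0$. ∎

### B.3 Visible groups are identifiable

For a cell $B$, let $u\in[0,1]^k$ be the rescaled position of $z$ in its cube. A *test on $B$* is $\mathbf 1_B$ times a monomial in $u$ of degree at most $6K^3$. Call $P$ and $P'$ *$s$-close on $W$* if, for every cell $B$ and every test $T$ on $B$,
$$|PT-P'T|\le\sqrt{\tfrac sn\big(P(B)+P'(B)+\tfrac sn\big)} .$$

We use two facts about this notion. Taking $T=\mathbf 1_B$ shows that $s$-closeness implies
$$P'(B)\le3P(B)+2s/n. \tag{7}$$
Also, $H^2(P,P')\le s/(2n)$ implies $s$-closeness, since $\int_B|p-p'|\le H(P,P')\sqrt{2(P(B)+P'(B))}$.

**Lemma 6.** Let $P$ and $P'$ be any two models that are $s$-close on $W$, and let $M_g(W)\ge s\ge1$. Let $\mathcal H$ be the set of groups $h$ of $P'$ with $y'_h=y_g$ and $M'_h(W)\ge s$. Put $\Delta=\min_{h\in\mathcal H}\|\Pi_W(\theta_g-\theta'_h)\|$, with $\Delta=\infty$ if $\mathcal H$ is empty. Then
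$$\min(\Delta,1)^{2K}\lesssim\sqrt{s/M_g(W)} .$$

*Proof.* Identify each mean with its projection on $W$. Let $B$ be the cell of Lemma 2, whose label must be $y_g$. Define
$$b=\mathbf 1_B\prod_{i\le k}\big(u_i(1-u_i)\big)^{2K+1},\qquad\Psi(\theta)=\prod_{h\in\mathcal H}\|\theta-\theta'_h\|^2 .$$
The function $b$ is $2K$ times continuously differentiable in $z$, and $\Psi$ has degree at most $2K$.

For a compactly supported $C^1$ function $F$ and $z\sim N(\theta,I)$, integration by parts gives
$$\mathbb E[z_iF-\partial_iF]=\theta_i\,\mathbb EF .$$
Substitute the operators $z_i-\partial_i$ for the variables of $\Psi$, and apply the result to $b$. This yields a function $T$ such that, for every group of either model,
$$P_hT=\Psi(\theta_h)\,P_hb,\qquad P'_hT=\Psi(\theta'_h)\,P'_hb .$$
The function $T$ vanishes off $B$. On $B$ it is a polynomial in $u$ of degree at most $(4K+2)K^2+2K\le6K^3$, with coefficients $\lesssim1$. It is therefore a combination of tests with coefficients $\lesssim1$.

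Since $\Psi\ge0$ and $P_gb\gtrsim P_g(B)$, Lemma 2 gives
$$PT\ge w_g\Psi(\theta_g)P_gb\gtrsim\min(\Delta,1)^{2K}\sqrt{M_g(W)P(B)/n}.$$

In $P'$, the groups in $\mathcal H$ and the groups of the other label contribute nothing. Each remaining group has $M'_h(W)<s$, so (2) gives $P'T\lesssim\sqrt{sP'(B)/n}$. By Lemma 2 we have $s/n\lesssim P(B)$, and then $P'(B)\lesssim P(B)$ by (7). Closeness now gives
$$PT\le P'T+|PT-P'T|\lesssim\sqrt{sP(B)/n}.$$
Comparing the two bounds on $PT$ proves the lemma. ∎

### B.4 The last round

For any subspace $W$ with an orthonormal basis, let $\mathcal N(W)$ be the set of models on $W$ whose mean coordinates and probabilities $w_gQ_g(a)$ are multiples of $n^{-2}$. Then $\log|\mathcal N(W)|=O((1+\dim W)L)$. Rounding the probabilities, and rounding the coordinates toward zero, gives a member within $H^2\le1/n$ of the law of $(\Pi_Wx,y,a)$.

**Lemma 7.** Let $\dim W\le K^2$. From answers to all tests satisfying (6), one can compute in time $n^{O_K(1)}$ a classifier with $\mathrm{err}_g\le(1+o(1))\mathrm{OPT}(W)$ for every $g$ with $M_g(W)\ge\Lambda/2$.

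*Proof.* Search $\mathcal N(W)$ for a model $P'$ such that every test $T$ on every cell $B$ satisfies
$$|\hat q_T-P'T|\le L^5\sqrt{\tfrac1n\big(P'(B)+\tfrac1n\big)} .$$
The rounded true model is $2$-close to $P$, so it qualifies by (6) and (7). By the triangle inequality, any model that qualifies is $s$-close to $P$ for all $s\ge4L^{10}$.

Keep the groups of $P'$ with $M'_h(W)\ge\sqrt\Lambda$. For large $C_0$, Lemma 6 gives two facts about the projected means.

- (i) Every kept group is within $L^{-2}$ of a true group with the same label. Here we exchange $P$ and $P'$ and take $s=4L^{10}$.
- (ii) Every true group with $M_g(W)\ge\Lambda/2$ is within $L^{-2}$ of a kept group with the same label. Here we take $s=\sqrt\Lambda$.

Among classifiers that are constant on each cube and equal to $1/2$ outside the box, output one minimizing the worst error over the kept groups. This is a linear program of polylogarithmic size.

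By (i) and Lemma 1, a near-minimizer in the definition of $\mathrm{OPT}(W)$ has error at most $(1+o(1))\mathrm{OPT}(W)$ on every kept group. Averaging it over each cube, and resetting it outside the box, costs a factor $1+O(1/L)$ and an additive $\zeta$. So the linear program has value at most $(1+o(1))\mathrm{OPT}(W)$. By (ii) and Lemma 1, this bound transfers to the required true groups.

All integrals involved have dimension at most $K^2$. Computing the test expectations and visible sizes to accuracy $n^{-3}$, and the cube masses to relative accuracy $o(1)$, takes polynomial time and does not affect the argument. ∎

### B.5 Completing the upper bounds

**Proof of Theorem 2(a).** Write $V^i=V^i_{d\Lambda}$, and let $W_i$ be the subspace after $i\le j$ growth rounds. Then $\dim W_i\le K^2$.

We claim that the means defining $V^i$ lie within $L^{-3}$ of $W_i$. This is vacuous for $i=0$. If it holds for $i$, then by Lemma 3 every group with $M_g(V^i)\ge d\Lambda$ has $M_g(W_i)\ge d\Lambda/2$. Lemma 5 then gives the claim for $i+1$.

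Lemmas 3 and 7, applied to $W_j$, show that the learner attains $V^j$. To run it on examples, use a fresh batch in each round. Lemma 4 and a union bound over the polylogarithmically many queries give (6). ∎

**Proof of Theorem 1(a).** We use the Le Cam–Birgé estimator (Birgé, 2006). Given a finite family $\mathcal N$ and $N$ examples from any $P$, it returns $P'\in\mathcal N$ with
$$\mathbb EH^2(P,P')=O\Big(\min_{P''\in\mathcal N}H^2(P,P'')+\frac{\log(2|\mathcal N|)}N\Big).$$
Apply it to $\mathcal N(\mathbb R^d)$ and half of the sample. By Markov's inequality, $H^2(P,P')\le dL^2/(2n)$ with probability $1-o(1)$.

Let $U$ be the span of the means of both models. Then $\dim U\le2K\le K^2$, the models are $dL^2$-close on $U$, and $M_g(U)=M_g(\mathbb R^d)$. By Lemma 6, for large $C_0$, every $\theta_g$ with $M_g(\mathbb R^d)\ge d\Lambda$ is within $L^{-3}$ of a fitted mean.

Let $W$ be the span of the fitted means, and run the last round on the other half of the sample. Lemmas 3, 4 and 7 finish the proof. ∎

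## C Proofs of the lower bounds

### C.1 A random direction is hard to notice

Call the model with means $\Pi_V\theta_g$ the *projected model*. In it, the component of $x$ orthogonal to $V$ is independent noise. This has two consequences. Every classifier has worst-group error at least $\mathrm{OPT}(V)$ there, as we see by averaging over that noise. Also, the visible size of $g$ from $\mathbb R^d$ in the projected model equals $M_g(V)$.

**Lemma 8.** Let $d\ge\Lambda$, and let $G$ be as in Lemma 1. Let $v$ be uniform on the sphere of radius $\varrho\le L$ in a subspace $U$ of dimension $k\ge d/2$. For fixed $\theta$, the variable $Z=G(\theta+v)-G(\theta)$ satisfies
$$\mathbb E\exp(c\,dZ^2/L^6)\le2,$$
where $c>0$ is an absolute constant.

*Proof.* Lévy's inequality states that a $1$-Lipschitz function $F$ of a uniform unit vector in $\mathbb R^k$ has $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{O(\lambda^2/k)}$ (Ledoux, 2001). By Lemma 1, $Z-\mathbb EZ$ is therefore sub-Gaussian with variance proxy $O(L^4/d)$. In particular, $|\mathbb EZ-\log\mathbb Ee^Z|=O(L^4/d)$. It remains to show that
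$$\mathbb Ee^Z=\frac{\mathbb E\phi(\theta+v+\xi)+\zeta}{\mathbb E\phi(\theta+\xi)+\zeta}=1+O(L^3/\sqrt d). \tag{8}$$

Using the moments of the uniform distribution on the sphere, the density of $v+\xi$ relative to that of $\xi$ at a point $x$ is
$$e^{-\varrho^2/2}\,\mathbb E_ve^{\langle v,x\rangle}=e^{-\varrho^2/2}\sum_{i\ge0}\frac{t^i}{i!}\prod_{l=0}^{i-1}\Big(1+\frac{2l}k\Big)^{-1},\qquad t=\frac{\varrho^2\|\Pi_Ux\|^2}{2k}.$$
The product lies between $1-i(i-1)/k$ and $1$. So the sum lies between $e^t(1-t^2/k)$ and $e^t$.

Under both laws, $\big|\|\Pi_Ux\|-\sqrt k\big|\le5L$ except with probability at most $\zeta/n$. On this event $t=\varrho^2/2+O(L^3/\sqrt d)$, so the density ratio is $1+O(L^3/\sqrt d)$. This proves (8). ∎

### C.2 Proof of Theorem 1(b)

Let $V=V^{\rm stat}_{d/\Lambda}$. Reveal the restriction of $O$ to $V$ to the learner. After a change of coordinates, $O$ is uniform among the orthogonal maps that fix $V$ pointwise.

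We first bound the information that the sample $\mathcal S$ carries about $O$. Let $O'$ be an independent copy of $O$, and let $p,p'$ be the densities of $P^O,P^{O'}$. By convexity,
$$I(O;\mathcal S)\le n\,\mathbb E\,\mathrm{KL}(P^O\|P^{O'}).$$

Let $p_*$ and $p'_*$ be the parts of $p$ and $p'$ coming from groups with $\theta_g\notin V$. These groups have $M_g(\mathbb R^d)<d/\Lambda$, and $p-p'=p_*-p'_*$. Since $p_*/p$ is the sum of their posteriors,
$$\int\frac{(p-p')^2}{p+p'}\le\int\frac{p_*^2}p+\int\frac{(p'_*)^2}{p'}\le\frac{2K}n\sum_{g:\,\theta_g\notin V}M_g(\mathbb R^d)\le\frac{2K^2d}{\Lambda n}. \tag{9}$$

Comparing densities group by group gives $|\log(p/p')|\le D:=\max_g|\langle x,(O-O')\theta_g\rangle|$. The inequality $\tanh t\ge t/(1+t)$ for $t\ge0$ then gives
$$\mathrm{KL}(P^O\|P^{O'})\le\int(p-p')\log\frac p{p'}\le\int(2+D)\frac{(p-p')^2}{p+p'} .$$
In every group, each inner product defining $D$ is Gaussian, with mean at most $2L^2$ in absolute value and standard deviation at most $2L$. So the region $D>10L^2$ contributes at most $\zeta$. With (9), we obtain $I(O;\mathcal S)=O(L^2d/\Lambda)$.

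Now let $\mathrm{err}^O_g$ and $\mathrm{err}^0_g$ denote errors in $P^O$ and in the projected model, and put
$$Z_g=\log\frac{\mathrm{err}^O_g(\hat f)+\zeta}{\mathrm{err}^0_g(\hat f)+\zeta}.$$
We have $O\theta_g=\Pi_V\theta_g+v$, with $v$ uniform on a sphere in $V^\perp$. So Lemma 8 applies to $Z_g$ under the product of the marginal laws of $O$ and $\hat f$. The Donsker–Varadhan inequality, $\mathbb E_{\rm joint}F\le I(O;\hat f)+\log\mathbb E_{\rm product}e^F$, now yields
$$\mathbb EZ_g^2\le\frac{L^6}{cd}\big(I(O;\mathcal S)+\log2\big)=O(L^8/\Lambda)=o(1).$$
Thus all $Z_g$ are $o(1)$ with probability $1-o(1)$. Since $\max_g\mathrm{err}^0_g(\hat f)\ge\mathrm{OPT}(V)$, the theorem follows. ∎

### C.3 Proof of Theorem 2(b)

Write $V^i=V^i_{d/\Gamma}$, and let $P^{O,i}$ be the model with means $O\Pi_{V^i}\theta_g$. Consider the run in which the queries of round $i\ge1$ receive their exact answers under $P^{O,i}$. We show that, with probability $1-o(1)$, all these answers are valid for $P^O$. The oracle in the theorem gives these answers when they are valid, and the exact answers under $P^O$ otherwise.

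**The good event.** In this run, the queries of round $i$ are determined by the learner's randomness and the restriction of $O$ to $V^{i-1}$. Condition on these. In both $P^O$ and $P^{O,i}$, the mean of group $g$ is its mean in $P^{O,i-1}$ plus a uniform vector on a sphere of radius at most $L$ in $(OV^{i-1})^\perp$.

Let $\eta=\Gamma^{1/4}/\sqrt d$, which is $o(1)$. For a query $\phi$ of round $i$, apply Lemma 8 to $x\mapsto\mathbb E_{a\sim Q_g}\phi(x,y_g,a)$. By Markov's inequality, except with probability $4\exp(-c\sqrt\Gamma/L^6)$,
$$\frac{P^O_g\phi+\zeta}{P^{O,i-1}_g\phi+\zeta}\quad\text{and}\quad\frac{P^{O,i}_g\phi+\zeta}{P^{O,i-1}_g\phi+\zeta}\quad\text{lie in }[e^{-\eta},e^\eta]. \tag{10}$$
There are at most $\exp(\Gamma^{1/3})$ queries, and $\Gamma\ge L^{C_0}$. For $C_0>36$, a union bound shows that (10) holds for all groups, all queries $\phi$ and all complements $1-\phi$, with probability $1-o(1)$.

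**Validity.** Assume this event. Fix a query of round $i$, and let $q=P^O\phi$. Summing (10) over the groups with weights $w_g$ gives $P^{O,i-1}\phi\le2(q+\zeta)$.

The models $P^O$ and $P^{O,i}$ differ only in groups with $\theta_g\notin V^i$. Such a group has $M_g(V^{i-1})<d/\Gamma$. Applying (2) in the model $P^{O,i-1}$ gives
$$w_g\big(P_g^{O,i-1}\phi+\zeta\big)\le\sqrt{\frac{2dq}{\Gamma n}}+3\sqrt\zeta=:\varepsilon .$$

By (10), the error of the scalar answer is
$$O(\eta\varepsilon)=O\big(\Gamma^{-1/4}\sqrt{q/n}\big)+o(1/n).$$
The same argument for $1-\phi$ gives this bound with $1-q$ in place of $q$. By (5) and (10), the error of the matrix answer is
$$O(L^2\varepsilon)=O\big(L^2\Gamma^{-1/2}\sqrt{dq/n}\big)+o(1/n).$$
Both answers therefore satisfy (1).

**The output.** After $j$ rounds, $\hat f$ is determined by the learner's randomness and the restriction of $O$ to $V^j$. By Lemma 8, with probability $1-o(1)$, every group satisfies
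$$\mathrm{err}^O_g(\hat f)+\zeta\ge e^{-\eta}\,\mathrm{err}^{O,j}_g(\hat f),$$
where the last error is measured in $P^{O,j}$. The maximum of the right side over $g$ is at least $e^{-\eta}\mathrm{OPT}(V^j)$. Finally, $V^j=V^{\rm comp}_{d/\Gamma}$ for all $j\ge K$. ∎

## D Proofs of the corollaries

### D.1 Proof of Corollary 1

Take $d=\lceil n^{1/4}\rceil$, $\rho=10\sqrt L$ and $\Gamma=n^{1/10}$. Let $e_1,\dots,e_k$ be orthonormal, and let $E_j=\operatorname{span}(e_1,\dots,e_j)$. The groups are as follows.

- For $2\le g\le k$, group $g$ is positive, has expected size $\sqrt n$, and has $c_g=e_1+e_{g-1}+e_g$.
- Group $k+1$ is negative, has expected size $n^{1/8}$, and has $c_{k+1}=e_1+e_{k-1}$.
- Group $1$ is positive, has the remaining weight, and has $c_1=e_1$.

We claim that $V_t^j=E_j$ for $j\le k$ and $d/\Gamma\le t\le d\Lambda$. Group $k+1$ has visible size $n^{1/8}<t$ from every subspace. From $\{0\}$, groups $2,\dots,k$ have visible size $O(1)$, so $V_t^1=E_1$.

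Now look from $E_j$, with $1\le j<k$. Groups $j+2,\dots,k$ have the same projected mean as group $1$. Their posteriors are at most $w_g/w_1$, so their visible sizes are $O(1)$. Each of the groups $2,\dots,j+1$ projects to distance at least $\rho$ from every other positive group. Applying (2) to the positive examples that project within $\rho/2$ of its mean gives $M_g(E_j)\ge(1-o(1))\sqrt n$. Hence $V_t^{j+1}=E_{j+1}$.

Groups $k$ and $k+1$ have the same projection on $E_{k-1}$, so $\mathrm{OPT}(E_{k-1})=1/2$. In $E_k$, the negative mean is at distance at least $\rho$ from all positive means, so $\mathrm{OPT}(E_k)=o(1)$. Every group has $M_g(E_k)\ge\Lambda$. Both statements now follow from Theorem 2. ∎

### D.2 The four-group model

Let $\ell=\operatorname{span}(\mu+\psi)$. The means $\mu+\psi$ and $-\mu+\psi$ have opposite labels, so (4) shows that $\mathrm{OPT}(\operatorname{span}(\mu,\psi))=\mathrm{OPT}(\mathbb R^d)=e_{\rm inv}$. Applying (4) to the projections of the two minorities shows that $\mathrm{OPT}(\ell)=e_{\rm spu}$.

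Suppose the two projected means of a class are at distance $\sqrt{2rL}$. Without annotations, the posterior within the class depends only on the coordinate along their difference. Write this coordinate as $t\sqrt{2L}$, measured from the majority mean. Up to factors $n^{o(1)}$, the expected numbers of majority and minority examples have densities $n^{f_0(t)}$ and $n^{f_1(t)}$, where
$$f_0(t)=1-t^2,\qquad f_1(t)=\tau-(t-\sqrt r)^2 .$$
By Laplace's method, the minority has visible size
$$n^{o(1)}\int\frac{n^{2f_1}}{n^{f_0}+n^{f_1}}\,dt=n^{\max_t\min\{f_1,\,2f_1-f_0\}+o(1)} .$$

The concave parabolas $f_1$ and $2f_1-f_0$ peak at $\sqrt r$ and $2\sqrt r$. They cross at $t^*=(\beta+r)/(2\sqrt r)$, and the second is the smaller one to the left of $t^*$. The maximum is therefore at $2\sqrt r$ if $r\le\beta/3$, at $\sqrt r$ if $r\ge\beta$, and at $t^*$ otherwise. Its value is $\nu(r)$.

Seen from $\mathbb R^d$, we have $r=4r_\psi$. Seen from $\ell$, we have $r=4r_\psi^2/(r_\mu+r_\psi)$. The majorities have visible size $\Omega(n)$ from every subspace.

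**Proof of Corollary 2.** For the first part, apply Lemmas 4 and 7 with $W=\mathbb R^2$.

For the second, let $O$ be the reflection in $\ell$. The first two inequalities of (9), with $V=\ell$, give $H^2(P,P^O)=o(1/n)$. So the two laws of the sample are at total variation distance $o(1)$.

The positive minority of $P$ and the negative minority of $P^O$ have means that differ only along $\ell$. By (4), the errors of any classifier on these two groups sum to at least $2e_{\rm spu}$. Couple the two samples so that they agree with probability $1-o(1)$. The two expected worst-group errors then sum to at least $(2-o(1))e_{\rm spu}$. ∎

**Proof of Corollary 3.** By (3), the minorities have visible size $n^{\delta_{\rm stat}+o(1)}$ from $\mathbb R^d$ and $n^{\delta_{\rm comp}+o(1)}$ from $\ell$. Consider either threshold $t\in\{d\Lambda,d/\Lambda\}$.

The subspace $V_t^{\rm stat}$ is $\operatorname{span}(\mu,\psi)$ if $\delta<\delta_{\rm stat}$, and is $\ell$ if $\delta>\delta_{\rm stat}$. Theorem 1 gives the claims about unrestricted learners.

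We always have $V_t^1\supseteq\ell$. If $\delta<\delta_{\rm comp}$, then $V_t^2=\operatorname{span}(\mu,\psi)$, and Theorem 2(a) applies. If $\delta>\delta_{\rm comp}$, take $\Gamma=n^{3c}$ with $0<3c<\min\{\delta,\delta-\delta_{\rm comp}\}$. Then $V^{\rm comp}_{d/\Gamma}=\ell$, and Theorem 2(b) applies. ∎

Finally, $\frac1n\sum_iy_ix_i$ is within $n^{-\Omega(1)}$ of $\mu+\psi$ with probability $1-o(1)$. The linear classifier in this direction therefore has worst-group error $(1+o(1))e_{\rm spu}$, as stated in Section 6.2.
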